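# What Extra Horn Clauses Can Enforce: Termination of π-Calculus Processes from a Single Presburger Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shoshi et al. prove termination of a π-calculus process by solving constrained Horn clauses (CHCs) for refinement types and then analysing a sequential program built from the solution. Since the solver may return a useless solution, they add extra clauses in a counterexample-guided loop. We show that, for processes with Presburger-definable integer operations, the extra clauses can be written down in advance. Every Presburger-definable solution then proves termination, and every proof by an inductive Presburger transition invariant with affine ranking functions extends to such a solution. The clauses work because squaring is not definable in the solver's language. We also determine everything that extra clauses can express: a class of Presburger relations is the set of values of a predicate in the Presburger solutions of a finite set of CHCs exactly when it is recursively enumerable and closed under intersection. For linear clauses, closure under union is the one additional condition. Consequently, fixed clauses can simulate any sound termination proof system for Presburger transition relations. The results are theoretical, and we report no experiments.

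## 1 Introduction

This paper studies a step in the termination analysis of Shoshi, Ishikawa, Kobayashi, Sakayori, Sato and Tsukada [19]. Their method turns a π-calculus process into a sequential program whose termination implies that of the process. A replicated input becomes a function definition. A non-replicated input becomes a non-deterministic choice of values, restricted by a refinement predicate that a CHC solver has to find.

Consider the following process $P_{\mathrm{up}}$, with $r$ and $f$ restricted:

$$r!(10)\ \mid\ f!(0)\ \mid\ {*}f?(x).\,r?(y).\,\big(r!(y)\mid \textbf{if } x<y \textbf{ then } f!(x+1)\textbf{ else } \mathbf 0\big).$$

If $F$ and $B$ describe the values sent on $f$ and $r$, the typing constraints are

$$B(10),\qquad F(0),\qquad F(x)\wedge B(y)\Rightarrow B(y),\qquad F(x)\wedge B(y)\wedge x<y\Rightarrow F(x+1).$$

Apart from calls to a trivial function for $r$, the program is:

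```
let rec f(x) = let y=* in assume(B(y)); if x<y then f(x+1) else ()
in f(0)
```

For each $N\ge 10$, the solution $\theta_N$ with $F=\mathbf{true}$ and $B(y)\equiv y\le N$ makes this program terminate. However, $F=B=\mathbf{true}$ is also a solution, and with it the program diverges.

Shoshi et al. steer the solver by adding *extra CHCs*. When the program has a looping chain of calls from $f(\tilde x)$ to $f(\tilde x')$, they add a clause requiring $\tilde x\ne\tilde x'$ and solve again. They note that this cannot exclude a chain such as $f(0)\to f(1)\to\cdots$, which is what occurs here.

We ask whether the extra clauses can be chosen once, before the solver is called, so that *whatever* it returns proves termination. More generally, which requirements on a solution can extra clauses impose?

There is an apparent obstacle. The solutions of a set of CHCs are closed under increasing unions, because a clause body contains only finitely many atoms. The union of the $\theta_N$ is the trivial solution. So no set of clauses over $F$ and $B$, finite or infinite, keeps all the $\theta_N$ and excludes the trivial one.

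We get around the obstacle by using the fact that a solver for linear integer arithmetic returns *formulas*. Consider these clauses:

$$
\begin{aligned}
&Sq(0,0) &&\text{(G1)}\\
&Sq(n,s)\Rightarrow Sq(n+1,\ s+2n+1) &&\text{(G2)}\\
&Sq(n,s)\wedge Sq(n,s')\wedge s\ne s'\wedge 0\le n\le m\Rightarrow Big(m) &&\text{(G3)}
\end{aligned}
$$

In the least solution, $Sq$ is the graph of squaring and $Big$ is empty. No Presburger formula defines squaring, so a Presburger solution must become imprecise at some $N$, and then $Big$ contains $[N,\infty)$. Any $N$ will do. The clauses thus make the solver choose a natural number without telling it which one. We use that number to bound the size of a termination argument.

Non-definability of this kind has been used to prove invariant inference undecidable [13, 15, 18], and we take the idea from there. What we add is its use as a quantifier over proofs, and an exact description of its power. Our contributions are as follows.

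- Six explicit clauses which, together with the usual clauses for a transition invariant, have as Presburger solutions exactly the termination proofs by such an invariant and finitely many affine ranking functions (Theorem 1).
- A characterization of the classes of Presburger relations that finite sets of CHCs, and of linear CHCs, can enforce on their Presburger solutions (Theorem 2). For general CHCs we also bound the size of solutions (Theorem 3). This gives fixed clauses for any sound termination proof system.
- A dichotomy: among first-order expansions of $(\mathbb Z,+,<)$, extra clauses with the guarantees of Theorem 1 can be computed exactly for those solution languages that do not define multiplication (Theorem 4).

Section 2 fixes the setting. Section 3 gives the basic clauses, and Section 4 the general characterization. Section 5 treats the limits of the approach, Section 6 discusses related work, and Section 7 concludes. The two longer proofs are in the appendices.

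## 2 Clauses and Programs

### 2.1 Constrained Horn Clauses

A relation is *Presburger* if it is first-order definable in $(\mathbb Z,+,<)$. Presburger arithmetic is decidable and does not define multiplication. Every Presburger formula can be effectively converted to a *quantifier-free* one, built with $\neg$ and $\wedge$ from atoms $\tilde a\cdot\tilde x+c\ge0$ and $m\mid\tilde a\cdot\tilde x+c$, where $m\geq 1$. We measure formulas with their constants written in binary.

A *clause* (CHC) is a universally quantified implication

$$\phi\wedge Q_1(\tilde v_1)\wedge\dots\wedge Q_n(\tilde v_n)\Rightarrow H.$$

Here $\phi$ is a Presburger formula, the $Q_i$ are predicate variables, and $H$ is an atom $Q(\tilde v)$ or $\mathbf{false}$. Arguments may be Presburger-definable terms, since these can be moved into $\phi$. The clause is *linear* if $n\le1$.

A *solution* assigns relations to the predicate variables so that all clauses hold. It is a *Presburger solution* if all these relations are Presburger. For an expansion $\mathcal M$ of $(\mathbb Z,+,<)$, it is an *$\mathcal M$-solution* if they are all definable in $\mathcal M$.

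### 2.2 From Processes to Programs

Throughout, $P$ is a closed, simply typed process whose integer operations are Presburger definable. The refined translation of [19, Section 4] computes a finite set $\mathcal C_P$ of typing clauses and a program $S_P$. The program consists of function definitions, possibly several per name, and a main expression, with the grammar

$$E::=(\,)\mid f(\tilde v)\mid E\oplus E\mid \textbf{let }\tilde x=\tilde\star\textbf{ in }E\mid\textbf{if }v\textbf{ then }E\textbf{ else }E\mid\textbf{Assume}(Q(\tilde v));E .$$

Both $\oplus$ and $\star$ are non-deterministic, and a failed $\textbf{Assume}$ stops the program.

Let $S_P[\theta]$ be the program with its predicate variables interpreted by $\theta$. We call $\theta$ *good* if it solves $\mathcal C_P$ and $S_P[\theta]$ terminates. The soundness result of [19, Theorem 1 and Section 4.2] says that **if $P$ has a good solution given by arithmetic formulas, then $P$ terminates**. Our task is to force solutions to be good.

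All calls in $S_P$ are tail calls, so a call determines the state of the program. Let $k$ be one more than the largest arity. We encode a call as a vector $s\in\mathbb Z^k$ consisting of a positive index for the function, followed by its arguments padded with zeros. The main expression is encoded by $\tilde 0$.

For each call site $e$, let $\beta_e(s,s')$ be the conjunction of the following:

- $s$ encodes the enclosing function with its parameters, or the main expression;
- the branch conditions and assumed atoms on the syntactic path to $e$;
- $s'$ encodes the call at $e$.

This conjunction can serve as a clause body. Write $s\to_\theta s'$ if some $\beta_e(s,s')$ holds under $\theta$ for some values of its other variables. Only finitely many reductions occur between consecutive calls. Hence $S_P[\theta]$ terminates if and only if there is no infinite $\to_\theta$-sequence from $\tilde0$.

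### 2.3 Transition Invariants

Let $\mathcal T_P$ consist of the following clauses, for all call sites $e$. They say that $T$ is an inductive transition invariant [17].

$$
\begin{aligned}
&I(\tilde 0), && I(s)\wedge\beta_e(s,s')\Rightarrow I(s'),\\
&I(s)\wedge\beta_e(s,s')\Rightarrow T(s,s'),\qquad && T(s,s')\wedge\beta_e(s',s'')\Rightarrow T(s,s'').
\end{aligned}
$$

An *infinite clique* of $T$ is a sequence $s_0,s_1,\dots$, with repetitions allowed, such that $T(s_i,s_j)$ for all $i<j$. An infinite $\to_\theta$-sequence from $\tilde0$ is such a clique. So a solution of $\mathcal C_P\cup\mathcal T_P$ in which $T$ has no infinite clique is good.

An affine function $h:\mathbb Z^k\to\mathbb Z$ *ranks* a pair $(s,s')$ if $h(s)\ge0$ and $h(s')<h(s)$. An *affine certificate* for $P$ is a Presburger solution of $\mathcal C_P\cup\mathcal T_P$ for which there is a finite set $\mathcal H$ of affine functions such that every pair in $T$ is ranked by a member of $\mathcal H$.

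Affine certificates are good. Indeed, by Ramsey's theorem an infinite clique would have an infinite subsequence all of whose pairs are ranked by the same $h$, which is impossible.

**Example 1.** For $P_{\mathrm{up}}$, give $f$ the index 1 and the trivial function for $r$ the index 2. Then $\theta_N$ extends to an affine certificate with $I=\mathbf{true}$,

$$T(s,s')\equiv s_1<s'_1\le2\ \vee\ (s_1=s_1'=1\wedge s_2<s_2'\le N),$$

and $\mathcal H=\{2-s_1,\ N-s_2\}$. ∎

## 3 Basic Extra Clauses

We first record what the clauses from the introduction do.

**Lemma 1.**

1. Suppose $\mathcal M$ does not define multiplication. In every $\mathcal M$-solution of (G1)–(G3), $Big$ contains $[N,\infty)$ for some $N\ge0$.
2. For every $N\ge0$ there is a quantifier-free solution of size polynomial in $N$ with $Big=[N,\infty)$.

*Proof.* (1) By (G1) and (G2), $Sq(n,n^2)$ holds for all $n\ge0$. If $Big$ contains no interval $[n,\infty)$ with $n\geq 0$, then by (G3) no other $Sq(n,s)$ with $n\ge0$ holds. So $\mathcal M$ defines squaring on $\mathbb N$, and hence on $\mathbb Z$. It then defines multiplication, because $2xy=(x+y)^2-x^2-y^2$.

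(2) Take $Sq(n,s)\equiv n\ge N\vee\bigvee_{0\le j<N}(n=j\wedge s=j^2)$. ∎

The next clauses search through affine functions until the depth of the search is $Big$. An atom $K(n,u,v,s,s')$ represents a node at depth $n$ whose function takes the values $u$ and $v$ at $s$ and $s'$. In (K2) we omit the last two arguments, which are always $s,s'$.

$$
\begin{aligned}
&Big(n)\Rightarrow K(n,u,v,s,s') &&\text{(K1)}\\[3pt]
&(u<0\vee u\le v)\wedge K(n+1,u+1,v+1)\wedge K(n+1,2u,2v)\\
&\quad\wedge K(n+1,-u,-v)\wedge\textstyle\bigwedge_{i=1}^kK(n+1,u+s_i,v+s'_i)\Rightarrow K(n,u,v) &&\text{(K2)}\\[3pt]
&T(s,s')\wedge K(0,0,0,s,s')\Rightarrow\mathbf{false} &&\text{(K3)}
\end{aligned}
$$

Let $\mathcal A_k$ consist of (G1)–(G3) and (K1)–(K3). It depends on $P$ only through $k$.

**Theorem 1 (soundness and completeness).**

1. Every Presburger solution of $\mathcal C_P\cup\mathcal T_P\cup\mathcal A_k$ restricts to an affine certificate. In particular it is good, and $P$ terminates.
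2. Every affine certificate extends to a Presburger solution. The predicates $Sq$, $Big$ and $K$ can be given by quantifier-free formulas of size polynomial in $k$ and the size of $\mathcal H$.

*Proof.* Consider words over the $k+3$ operations "add 1", "double", "negate" and "add $s_i$". A word $w$, applied to the zero function, gives an affine function $h_w$. By Horner's scheme, every affine function with $b$-bit coefficients is $h_w$ for a word of length $O(kb)$. A subtraction is carried out by negating, adding and negating again.

(1) Take $N$ from Lemma 1. Suppose that no $h_w$ with $|w|<N$ ranks $(s,s')$. We claim that

$$K\big(|w|,\,h_w(s),\,h_w(s'),\,s,\,s'\big)\quad\text{for all } w \text{ with }|w|\le N .$$

For $|w|=N$ this follows from (K1). For shorter words it follows from (K2) by downward induction, since the constraint in (K2) says that $h_w$ does not rank $(s,s')$.

The claim for the empty word and (K3) give $\neg T(s,s')$. So every pair in $T$ is ranked by a member of the finite set $\{h_w: |w|<N\}$.

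(2) Choose a short word for each member of $\mathcal H$. Let $W$ consist of the empty word and all prefixes of the chosen words, and let $N=1+\max_{w\in W}|w|$. Interpret $Sq$ and $Big$ by Lemma 1(2).

For $w\in W$, let $\mathit{ok}_w(s,s')$ say that $(s,s')$ is ranked by no $h_{w'}$ such that $w'\in W$ has $w$ as a prefix (including $w'=w$). Put

$$K(n,u,v,s,s')\equiv\bigwedge_{w\in W}\big(n=|w|\wedge u=h_w(s)\wedge v=h_w(s')\to \mathit{ok}_w(s,s')\big).$$

(K1) holds because $n\ge N$ makes every conjunct vacuous.

For (K2), assume the body, and assume that $(n,u,v)=(|w|,h_w(s),h_w(s'))$ for some $w\in W$. The constraint says that $h_w$ does not rank $(s,s')$. For each one-letter extension $w'\in W$ of $w$, the corresponding body atom gives $\mathit{ok}_{w'}(s,s')$. Together these give $\mathit{ok}_w(s,s')$.

Finally, $K(0,0,0,s,s')$ implies that no member of $\mathcal H$ ranks $(s,s')$, so (K3) holds. The size bound is immediate from the formulas. ∎

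**Remark 1.** Clause (K3) is a direct strengthening of the disequality clause of [19]. Every pair $s\ne s'$ is ranked by some affine function, and no pair $(s,s)$ is. By the proof above, the intersection of the relations $K(0,0,0,\cdot,\cdot)$ over all Presburger solutions of (G1)–(G3), (K1) and (K2) is therefore equality. Each single solution, however, must use a relation large enough to meet every infinite sequence in some pair.

**Remark 2.** Whenever $\mathcal C_P$ is satisfiable, so is $\mathcal C_P\cup\mathcal T_P\cup\mathcal A_k$, even if $P$ diverges. To see this, let $I$ and $T$ be $\mathbf{true}$, let $Sq$ be squaring on $\mathbb N$, and let $Big$ and $K$ be empty. A bare answer "sat" therefore proves nothing. The solver must return Presburger formulas for *all* predicates, and these can be checked against the clauses by a decision procedure.

## 4 Going Beyond Affine Ranking Functions

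The clauses of Section 3 are tailored to one kind of termination argument. We now determine all the requirements that extra clauses can impose.

### 4.1 Enforceable Classes

Let $\mathcal K$ be a class of Presburger subsets of $\mathbb Z^k$, for any $k\geq1$. A finite set $\mathcal E$ of clauses with a distinguished $k$-ary predicate $R$ *enforces* $\mathcal K$ if

$$\mathcal K=\{\theta(R):\theta\text{ is a Presburger solution of }\mathcal E\}.$$

We call $\mathcal K$ *recursively enumerable* (r.e.) if the set of formulas defining its members is r.e.

Enforceable classes are closed under intersection. The implementation in [19] relies on this closure when it conjoins the answers of two solvers. It turns out to be the only restriction besides computability.

**Theorem 2 (characterization).**

1. $\mathcal K$ is enforced by a finite set of clauses if and only if it is r.e. and closed under binary intersection.
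2. $\mathcal K$ is enforced by a finite set of linear clauses if and only if it is r.e. and closed under binary intersection and binary union.

The conditions are necessary. Candidate solutions can be enumerated and checked, so $\mathcal K$ is r.e. The pointwise intersection of two solutions is a solution. For linear clauses so is the pointwise union, because a body with at most one atom that holds in the union already holds in one of the two solutions.

For sufficiency, the empty class is enforced by $\mathbf{true}\Rightarrow\mathbf{false}$. For a nonempty class, part (1) follows by applying the next theorem to an enumeration of $\mathcal K$. Part (2) is proved in Appendix B.

**Theorem 3 (short solutions).** Let $g$ be a total computable function from positive integers to quantifier-free formulas in $k$ variables. Let $t(w)$ be its running time on $w$, and let $C_w$ be the set defined by $g(w)$. There is a finite set $\mathcal E_g$ of clauses such that:

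1. $\mathcal E_g$ enforces the class of all sets $C_{w_1}\cap\dots\cap C_{w_n}$ with $n\ge1$;
2. for every $w$, $\mathcal E_g$ has a quantifier-free solution with $R=C_w$ whose size is polynomial in $\log w+t(w)$.

We outline the proof here and give it in Appendix A. The clauses run through the candidates $C_1,C_2,\dots$, and a candidate is refuted when some point of $R$ lies outside it. Lemma 1 cuts the search off at a finite stage. The clauses demand that some candidate survive, and that $R$ contain the intersection of the survivors. So $R$ equals that intersection.

The difficulty lies in the converse. The clauses contain an evaluator for arbitrary formulas, and its least solution is not Presburger. We design the evaluator so that it can be interpreted exactly on one chosen formula and as $\mathbf{true}$ on unrelated ones. Arranging the candidates in a binary tree then lets a solution describe just one branch.

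### 4.2 Applications to Termination

The first application removes the restriction to affine functions.

**Corollary 1.** For each $k$ there is a finite set $\mathcal D_k$ of *linear* clauses with the following property. The Presburger solutions of $\mathcal C_P\cup\mathcal T_P\cup\mathcal D_k$ restrict to exactly those Presburger solutions of $\mathcal C_P\cup\mathcal T_P$ in which $T$ has no infinite clique.

*Proof.* The Presburger relations without infinite cliques are closed under subsets and, by Ramsey's theorem, under binary unions. It is decidable whether a Presburger relation has an infinite clique of pairwise distinct elements [1, 4]. A clique with a repetition exists exactly when $T(s,s)$ holds for some $s$, which is also decidable. Apply Theorem 2(2) with $T$ as the distinguished predicate, keeping all auxiliary predicates fresh. ∎

This covers every Presburger solution in which $T$ is disjunctively well-founded, whichever well-founded relations are involved.

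The corollary also applies to an ordinary integer program with Presburger transitions and no unknown predicates. All the clauses are then linear, so they describe the safety problem of another integer program. That program has a Presburger inductive invariant exactly when the original has Presburger inductive invariants $I$ and $T$ with no infinite $T$-clique. No ranking function or template is supplied to this reduction.

The second application allows any method of proof. A *termination proof system* is an always-halting algorithm that takes a quantifier-free formula $\psi(s,s')$ on $\mathbb Z^k\times\mathbb Z^k$ and a string $\pi$, and accepts only if there is no infinite $\psi$-sequence from $\tilde0$. Let $\mathcal R_P$ consist of the clauses $\beta_e(s,s')\Rightarrow R(s,s')$ for all call sites $e$.

**Corollary 2.** For every termination proof system there is a finite set $\mathcal E$ of clauses such that, for all $P$ with state dimension $k$:

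1. every Presburger solution of $\mathcal C_P\cup\mathcal R_P\cup\mathcal E$ is good;
2. if $\theta$ is a Presburger solution of $\mathcal C_P$, and the system accepts some $(\psi,\pi)$ with ${\to_\theta}\subseteq\psi$, then $\theta$ extends to a Presburger solution. The added formulas have size polynomial in $|\psi|+|\pi|$ and the checking time.

*Proof.* Let $g(w)=\psi$ if $w$ encodes an accepted pair $(\psi,\pi)$, and let $g(w)=\mathbf{false}$ otherwise. Take $\mathcal E=\mathcal E_g$. In every Presburger solution $\theta$, the relation $\to_\theta$ is contained in $\theta(R)$, and hence in some $C_w$. No $C_w$ has an infinite sequence from $\tilde0$, which proves (1). Part (2) follows from Theorem 3(2). ∎

For instance, $\pi$ may be a program together with a successful run of a sound termination tool on it. The checker validates the run and tests that $\psi$ is the transition relation of the program. Hence every Presburger solution that a counterexample-guided loop could certify with that tool extends to a solution of one system fixed in advance. This holds however the loop chooses its clauses.

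## 5 Limits of the Method

Our clauses depend on a weakness of the solution language. Any clauses with the same guarantees must depend on it too.

**Theorem 4 (dichotomy).** For an expansion $\mathcal M$ of $(\mathbb Z,+,<)$, the following are equivalent.

1. Multiplication is not definable in $\mathcal M$.
2. One can compute from $P$ a finite set $\mathcal E_P$ of clauses such that every $\mathcal M$-solution of $\mathcal C_P\cup\mathcal E_P$ is good, and an $\mathcal M$-solution exists whenever $P$ has an affine certificate.

In particular, (2) fails if arbitrary relations are allowed as solutions.

*Proof.* Assume (1), and take $\mathcal E_P=\mathcal T_P\cup\mathcal A_k$. Lemma 1(1) applies to $\mathcal M$, so the proof of Theorem 1(1) shows that $T$ has no infinite clique in any $\mathcal M$-solution. Existence follows from Theorem 1(2).

Now suppose that $\mathcal M$ defines multiplication and that (2) holds. For any finite set of clauses, the least solution of those with atomic heads is r.e., and hence definable in $\mathcal M$. If the whole set has a solution, this least one is a solution. If it has none, there is a finite derivation of $\mathbf{false}$. So the existence of an $\mathcal M$-solution is a co-r.e. property.

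For a deterministic two-counter machine with initial configuration $c_0$, consider

$$P=(\nu f)\big(f!(c_0)\mid {*}f?(c).\,\textbf{if }\mathit{halt}(c)\textbf{ then }\mathbf 0\textbf{ else }f!(\mathit{next}(c))\big).$$

In every solution of $\mathcal C_P$, the predicate for $f$ contains all reachable configurations. If the machine does not halt, no solution is therefore good.

If it halts, take the trivial solution of $\mathcal C_P$. Let $I$ be the finite set of reachable states, and let $T$ relate each of them to its strict successors. This $T$ is finite and irreflexive, so we have an affine certificate.

By (2), the machine halts exactly when $\mathcal C_P\cup\mathcal E_P$ has an $\mathcal M$-solution. This makes the halting problem co-r.e., a contradiction. ∎

**Remark 3.** No computable choice of extra clauses has exactly the good Presburger solutions as its restrictions. Start the machine above on an input chosen by $\textbf{let }x=\star$. The resulting process has a good Presburger solution exactly when the machine halts on all inputs, and this property is not r.e. So a restriction to some proof system, as in Corollary 2, is unavoidable.

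## 6 Related Work

The translation and the idea of adding extra CHCs are due to Shoshi et al. [19]. They suggest improving their loop with the Horn constraint optimization of Hashimoto and Unno [10], which changes the problem given to the solver. Our results keep that problem as it is.

Termination is often reduced to safety. For finite-state systems, the reduction of Biere et al. [2] needs only a test for a repeated state. For integer programs, the reductions we know obtain the well-foundedness argument from outside the safety problem. Some refine ranking functions or bounds in a loop [3, 5, 6]. Others extend the constraint language with predicates that are required to be well-founded [9, 12], or with parity relations, as in recent work of Kura and Unno [11]. Theorem 1 and Corollary 1 need neither device. Padon et al. [14] give a reduction without ranking functions in uninterpreted first-order logic, in which safety of the target itself implies liveness of the source. In our reduction the target is always safe, and the information lies in the existence of a definable invariant.

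Transition invariants are due to Podelski and Rybalchenko [17]. Dang and Ibarra [4] and Bergsträßer et al. [1] decide whether a *given* relation of linear arithmetic has an infinite clique. Corollary 1 builds on their result and imposes that condition on an *unknown* relation.

The closest technique is in the undecidability proofs of Shoham [18] and Monniaux [13]; see also Padon et al. [15]. They run a machine alongside a computation that has no invariant of the permitted kind, so that an invariant exists exactly when the machine halts. Lemma 1 is a small instance of this idea.

Shoham's theorem already gives a many-one reduction from any r.e. property, such as having a termination proof, to the existence of a quantifier-free linear invariant: one simulates a search for the proof. That concerns only whether a solution exists. It does not control which relations occur in solutions, and the invariant it constructs records the whole search. To our knowledge, the characterization in Theorem 2 and the fixed clauses with polynomial-size solutions are new. The elimination of candidates in Appendix A is modelled on Gold's identification by enumeration [8].

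## 7 Conclusion

Extra Horn clauses, fixed in advance, can force every Presburger solution of the typing constraints of a process to prove its termination. More generally, they can enforce exactly the r.e. classes of Presburger relations that are closed under intersection.

We have shown that suitable solutions exist and can be short. We have not shown that present CHC solvers find them, and their heuristics may well need adjusting, since a solution has to give up precision on $Sq$ at a suitable point. We also leave open whether the size bound of Theorem 3 has a counterpart for linear clauses.

## Appendix A. Proof of Theorem 3

We first build an evaluator for the formulas $g(w)$, and then the search over $w$.

### A.1 The Evaluator

Let $X\subseteq\mathbb Z\times\mathbb Z^m$. A finite set of clauses with a predicate $U$ *tabulates* $X$ if:

- in every solution, $U$ contains $X$; and
- for every finite $D\subseteq\mathbb Z$ there is a quantifier-free solution that is *exact on $D$*, meaning that $U(e,\tilde z)\Leftrightarrow(e,\tilde z)\in X$ for all $e\in D$ and all $\tilde z$.

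**Lemma 2.** The graph of a total computable function $\gamma:\mathbb Z\to\mathbb Z^m$ can be tabulated. The solution exact on $D$ has size polynomial in the total bit length of $D$ and the total running time on $D$.

*Proof.* Compute $\gamma$ by a deterministic register machine with constants, addition, subtraction, halving and sign tests. Such machines simulate Turing machines with polynomial overhead, and a step increases the maximum bit length of the registers by at most a constant. Configurations are integer vectors, and $\mathit{init}$, $\mathit{next}$, $\mathit{halt}$ and $\mathit{out}$ are Presburger definable. Take the clauses

$$
\begin{aligned}
&Run(e,\mathit{init}(e)),\\
&Run(e,c)\wedge\mathit{next}(c,c')\Rightarrow Run(e,c'),\\
&Run(e,c)\wedge\mathit{halt}(c)\Rightarrow U(e,\mathit{out}(c)).
\end{aligned}
$$

In every solution, $U$ contains the graph of $\gamma$. Given $D$, let $Run(e,c)$ hold if $e\notin D$ or $c$ occurs in the run on $e$. Let $U(e,\tilde z)$ hold if $e\notin D$ or $\tilde z=\gamma(e)$. These relations solve the clauses, and they are defined by listing the finitely many configurations involved. ∎

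**Lemma 3.** The relation $\{(a,x,ax):a,x\in\mathbb Z\}$ can be tabulated. The solution exact on $D$ has size polynomial in the total bit length of $D$.

*Proof.* Take the facts $Mul(0,x,0)$ and $Mul(-1,x,-x)$, and the clauses

$$Mul(a,x,z)\Rightarrow Mul(2a,x,2z),\qquad Mul(a,x,z)\Rightarrow Mul(2a+1,x,2z+x).$$

Iterating $a\mapsto\lfloor a/2\rfloor$ takes every integer to $0$ or $-1$, so every solution contains all triples $(a,x,ax)$. Given $D$, let $D'$ be its closure under this map, and put

$$Mul(a,x,z)\equiv\bigwedge_{d\in D'}(a=d\to z=dx).$$

If $2a$ or $2a+1$ belongs to $D'$, then so does $a$. Hence the clauses hold. ∎

Write $[\chi]\in\{0,1\}$ for the truth value of $\chi$.

**Lemma 4.** There is a finite set of clauses with a predicate $Ev$ such that:

1. in every solution, $Ev(w,\tilde x,[\tilde x\in C_w])$ holds for all $w\ge1$ and all $\tilde x$;
2. for every $w_0\ge1$ there is a quantifier-free solution, of size polynomial in $\log w_0+t(w_0)$, in which $Ev(w_0,\tilde x,b)$ holds only for $b=[\tilde x\in C_{w_0}]$.

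*Proof.* Encode a formula $\chi$ by reading its text as a number $\ulcorner\chi\urcorner$. By Lemma 2, let $Gen$ tabulate $w\mapsto\ulcorner g(w)\urcorner$, extended by $0$ for $w\le0$.

Let $Dec$ tabulate a total polynomial-time parser. On the code of a formula, the parser returns a tuple $(\tau,e_1,e_2,m,c,\tilde a)$. Here $\tau$ is the kind of the outermost symbol, $e_1,e_2$ are the codes of the immediate subformulas, and $m,c,\tilde a$ are the constants of an atom. Unused entries are zero.

Abbreviate $Dec(e,\tau,e_1,e_2,m,c,\tilde a)$ by $\Delta_\tau$, and $\bigwedge_iMul(a_i,x_i,z_i)$ by $\Pi$. To the clauses for $Gen$, $Dec$ and $Mul$, add

$$
\begin{aligned}
&\Delta_\neg\wedge Val(e_1,\tilde x,b)\Rightarrow Val(e,\tilde x,1-b),\\
&\Delta_\wedge\wedge Val(e_1,\tilde x,b_1)\wedge Val(e_2,\tilde x,b_2)\Rightarrow Val(e,\tilde x,\min(b_1,b_2)),\\
&\Delta_\ge\wedge\Pi\Rightarrow Val(e,\tilde x,[c+\textstyle\sum_i z_i\ge0]),\\
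&\Delta_{\mathrm{div}}\wedge\Pi\wedge Mul(m,q,z)\wedge r=c+\textstyle\sum_i z_i-z\wedge0\le r<m\Rightarrow Val(e,\tilde x,[r=0]),\\
&Gen(w,e)\wedge Val(e,\tilde x,b)\Rightarrow Ev(w,\tilde x,b).
\end{aligned}
$$

By induction on $\chi$, every solution contains $Val(\ulcorner\chi\urcorner,\tilde x,[\chi(\tilde x)])$. This gives (1).

For (2), let $\Sigma$ be the set of subformulas of $g(w_0)$. Make $Gen$ exact on $\{w_0\}$, make $Dec$ exact on the codes of $\Sigma$, and make $Mul$ exact on the coefficients and moduli occurring in $\Sigma$. Put

$$
\begin{aligned}
Val(e,\tilde x,b)&\equiv\bigwedge_{\chi\in\Sigma}\big(e=\ulcorner\chi\urcorner\to b=[\chi(\tilde x)]\big),\\
Ev(w,\tilde x,b)&\equiv\big(w=w_0\to b=[\tilde x\in C_{w_0}]\big).
\end{aligned}
$$

Consider an instance of one of the five added clauses whose body holds. Its head is trivially true unless its first argument is the code of a member of $\Sigma$ or, for the last clause, is $w_0$. In those cases every body atom has a first argument on which its predicate is exact, so the head carries the correct truth value.

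Since $g(w_0)$ has length at most $t(w_0)$, the size bound follows from Lemmas 2 and 3. ∎

### A.2 The Search

Let $\mathcal E_g$ consist of (G1)–(G3), the clauses of Lemma 4, and the following.

$$
\begin{aligned}
&R(\tilde y)\wedge Ev(w,\tilde y,0)\Rightarrow Pass(w,b,\tilde x) &&\text{(S1)}\\
&Ev(w,\tilde x,1)\Rightarrow Pass(w,1,\tilde x) &&\text{(S2)}\\
&Big(n)\Rightarrow All(n,w,b,\tilde x) &&\text{(S3)}\\
&Pass(w,b,\tilde x)\wedge All(n+1,2w,b,\tilde x)\\
&\qquad\wedge All(n+1,2w+1,b,\tilde x)\Rightarrow All(n,w,b,\tilde x) &&\text{(S4)}\\
&All(0,1,1,\tilde x)\Rightarrow R(\tilde x) &&\text{(S5)}\\
&All(0,1,0,\tilde x)\Rightarrow\mathbf{false} &&\text{(S6)}
\end{aligned}
$$

*Every Presburger solution gives a finite intersection.* Let $X$ be the value of $R$, take $N$ from Lemma 1, and put

$$J=\{w:1\le w<2^N,\ X\subseteq C_w\}.$$

Fix $b$ and $\tilde x$, and suppose that $Pass(w,b,\tilde x)$ holds for all $1\le w<2^N$. Then $All(n,w,b,\tilde x)$ holds whenever $0\le n\le N$ and $2^n\le w<2^{n+1}$. This follows from (S3) for $n=N$, and from (S4) by downward induction. In particular, $All(0,1,b,\tilde x)$ holds.

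If $1\le w<2^N$ and $w\notin J$, some $\tilde y\in X$ lies outside $C_w$. By Lemma 4(1) and (S1), $Pass(w,b,\tilde x)$ then holds for all $b$ and $\tilde x$. If $J$ were empty, we would obtain $All(0,1,0,\tilde x)$, contradicting (S6). So $J$ is nonempty.

Now let $\tilde x\in\bigcap_{w\in J}C_w$. Clause (S2) gives $Pass(w,1,\tilde x)$ for the indices $w\in J$ as well. Hence $All(0,1,1,\tilde x)$ holds, and $\tilde x\in X$ by (S5). The opposite inclusion holds by the definition of $J$, so $X=\bigcap_{w\in J}C_w$.

*Every $C_{w_0}$ has a short solution.* Let $\ell=\lfloor\log_2w_0\rfloor$, and consider the branch

$$\Gamma=\{(j,\lfloor w_0/2^{\ell-j}\rfloor):0\le j\le\ell\},$$

which leads from $(0,1)$ to $(\ell,w_0)$. Interpret the evaluator by Lemma 4(2). Interpret $Sq$ and $Big$ by Lemma 1(2) with $N=\ell+1$. Put $R=C_{w_0}$ and

$$
\begin{aligned}
Pass(w,b,\tilde x)&\equiv\big(w=w_0\to b=1\wedge\tilde x\in C_{w_0}\big),\\
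All(n,w,b,\tilde x)&\equiv\big((n,w)\in\Gamma\to b=1\wedge\tilde x\in C_{w_0}\big).
\end{aligned}
$$

For $w\ne w_0$, the heads of (S1) and (S2) are true. For $w=w_0$, the body of (S1) is false, and the body of (S2) gives $\tilde x\in C_{w_0}$. Clause (S3) holds because $\Gamma$ has no node of depth greater than $\ell$.

In (S4), suppose that $(n,w)\in\Gamma$. Either $w=w_0$, and the $Pass$ atom gives the conclusion, or one child lies in $\Gamma$, and its $All$ atom does. Clauses (S5) and (S6) hold because $(0,1)\in\Gamma$.

All these formulas have the required size. Finally, intersecting the solutions for $w_1,\dots,w_n$ gives a solution with $R=C_{w_1}\cap\dots\cap C_{w_n}$. ∎

## Appendix B. Proof of Theorem 2(2)

Let $\mathcal K$ be nonempty, r.e., and closed under binary intersection and union. Let $C_0,C_1,\dots$ be a computable enumeration of it.

A linear clause can look at only one point of $R$ at a time. We therefore use Birkhoff's description of a finite lattice of sets as the up-sets of a preorder.

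### B.1 Preparation

Put $\top=(1,\tilde0)$ and $\bot=(2,\tilde0)$ in $\mathbb Z^{k+1}$. For $X\subseteq\mathbb Z^k$, let $X^+=(\{0\}\times X)\cup\{\top\}$. The map $X\mapsto X^+$ is injective and commutes with binary intersection and union. The following linear clauses force a new predicate $R'$ to be $X^+$ when $R$ is $X$:

$$
\begin{aligned}
&R(\tilde x)\Rightarrow R'(0,\tilde x),\qquad R'(0,\tilde x)\Rightarrow R(\tilde x),\qquad R'(\top),\\
&R'(t,\tilde x)\wedge t\ne0\wedge(t,\tilde x)\ne\top\Rightarrow\mathbf{false}.
\end{aligned}
$$

Let $D_i=\{(p,q):p\notin C_i^+\text{ or }q\in C_i^+\}$. This is a Presburger subset of $\mathbb Z^{2k+2}$. From $i$ one can therefore compute a presentation of $D_i$ as a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$. This is the theorem of Ginsburg and Spanier [7], applied in each orthant.

Fix a non-deterministic register machine that behaves as follows on input $i\ge0$. It computes this presentation, chooses one component, and emits its base $b$. It then repeatedly either accepts or emits one of the periods $p_1,\dots,p_r$. After each period it clears its working registers and returns to the same configuration. Thus only finitely many configurations are reachable from each input.

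Let the Presburger formula $\mathit{next}(c,d,c')$ describe a step that emits the vector $d$, with $d=\tilde0$ for silent steps. Let $Z_i$ be the set of pairs $(c,z)$ such that some run on $i$ reaches $c$ with emitted vectors summing to $z$. Then

$$D_i=\{z:(c,z)\in Z_i\text{ for some accepting }c\}.$$

Each $Z_i$ is Presburger, by Parikh's theorem [16] applied to the finite graph of reachable configurations.

### B.2 The Clauses

We add the following linear clauses. The first five are a linear version of (G1)–(G3), which computes a square and then undoes the computation.

$$
\begin{aligned}
&R'(p)\Rightarrow Up(p,0,0) &&\text{(L1)}\\
&Up(p,n,s)\Rightarrow Up(p,n+1,s+2n+1) &&\text{(L2)}\\
&Up(p,m,s)\Rightarrow Dn(p,m,m,s) &&\text{(L3)}\\
&Dn(p,m,n+1,s+2n+1)\wedge n\ge0\Rightarrow Dn(p,m,n,s) &&\text{(L4)}\\
&Dn(p,m,0,s)\wedge s\ne0\Rightarrow W(m,p,q) &&\text{(L5)}\\
&W(i+1,p,q)\wedge i\ge0\Rightarrow Sim(i,p,q,\mathit{init}(i),\tilde0) &&\text{(L6)}\\
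&Sim(i,p,q,c,z)\wedge\mathit{next}(c,d,c')\Rightarrow Sim(i,p,q,c',z+d) &&\text{(L7)}\\
&Sim(i,p,q,c,z)\wedge\mathit{accept}(c)\wedge z=(p,q)\Rightarrow W(i,p,q) &&\text{(L8)}\\
&W(0,p,q)\Rightarrow R'(q) &&\text{(L9)}
\end{aligned}
$$

*Every Presburger solution gives a member of $\mathcal K$.* Let $X$ be the value of $R$. We claim that there is an $N\ge0$ such that $W(N,p,q)$ holds for all $p\in X^+$ and all $q$.

Let $m\ge0$ and $p\in X^+$. By (L1) and (L2), $Up(p,m,m^2)$ holds. If $Up(p,m,s)$ holds with $s\ne m^2$, then (L3) and (L4) give $Dn(p,m,0,s-m^2)$, and (L5) gives $W(m,p,q)$ for all $q$. If the claim failed, the Presburger formula

$$m\ge0\wedge\exists p,q.\ \big(R'(p)\wedge\neg W(m,p,q)\wedge Up(p,m,s)\big)$$

would therefore define $s=m^2$ on $\mathbb N$. This is impossible, so the claim holds.

For $i\geq0$, clauses (L6)–(L8) show that $W(i+1,p,q)$ and $(p,q)\in D_i$ imply $W(i,p,q)$. By the claim and (L9), if $p\in X^+$ and $(p,q)\in D_i$ for all $i<N$, then $q\in X^+$. Writing $J_p=\{i<N:p\in C_i^+\}$, we obtain

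$$p\in\bigcap_{i\in J_p}C_i^+\subseteq X^+\qquad\text{for every }p\in X^+ ,$$

where an empty intersection is all of $\mathbb Z^{k+1}$.

No such $J_p$ is empty, because $\bot\notin X^+$. There is at least one $p$, namely $\top$, and there are only finitely many distinct sets $J_p$. Hence $X$ is a nonempty finite union of nonempty finite intersections of the $C_i$, and so $X\in\mathcal K$.

*Every $X=C_j$ has a Presburger solution.* Put $R=X$, $R'=X^+$, and

$$
\begin{aligned}
Up(p,n,s)&\equiv p\in X^+\wedge\big(n>j\vee(0\le n\le j\wedge s=n^2)\big),\\
Dn(p,m,n,s)&\equiv p\in X^+\wedge\big(m>j\vee(0\le n\le j\wedge s=n^2)\big),\\
W(i,p,q)&\equiv p\in X^+\wedge(i>j\vee q\in X^+),\\
Sim(i,p,q,c,z)&\equiv W(i+1,p,q)\wedge\big(i=j\to(c,z)\in Z_j\big).
\end{aligned}
$$

These relations are Presburger, since squaring is used only on a finite set. Clauses (L1)–(L4), (L6) and (L7) hold by inspection. The body of (L5) forces $p\in X^+$ and $m>j$, which gives its head. Clause (L9) holds because $j\ge0$.

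For (L8), the body gives $p\in X^+$, and there are three cases.

- If $i>j$, the head follows at once.
- If $i=j$, then $(p,q)\in D_j$. Since $p\in C_j^+$, we get $q\in C_j^+=X^+$.
- If $i<j$, then $i+1\le j$, so $W(i+1,p,q)$ already gives $q\in X^+$.

Thus the clauses enforce exactly $\mathcal K$. ∎
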